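# The cheap control limit of a minimum effort problem for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract** The tracking problem for the wave equation with control costs $\frac\alpha2\|u\|_{L^\infty}^2$ is studied for $\alpha\to0$. Control and observation act on the whole of a piecewise smooth Lipschitz domain of dimension $d\le4$. For every bounded desired state of bounded variation it is shown that $\alpha^{2/5}\|u_\alpha\|_{L^\infty}$ has an explicit limit. It is determined by the mismatch with the initial and boundary values and by a weighted Lorentzian area of the jump set. If the limit is positive, the rescaled optimal controls converge in the transition layers to Fuller's chattering control. Jumps along characteristics do not contribute at this order. For $d=1$ and desired states generated by a measure source without atoms at the initial time, $\alpha\|u_\alpha\|_{L^\infty}^3/|\log\alpha|$ converges to a universal multiple of the sum of the cubed absolute masses of the atoms.

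**Keywords** Optimal control · wave equation · minimum effort · bounded variation · Fuller's problem

## 1 Introduction

This paper deals with the size and shape of minimum effort controls for the wave equation when the control becomes cheap. Let $\Omega\subset\mathbb R^d$, $1\le d\le4$, be a bounded Lipschitz domain whose boundary is of class $C^2$ near $\mathcal H^{d-1}$-almost every point. For $T>0$ put $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, and $\Box=\partial_t^2-\Delta$. The problem reads

$$
\begin{cases}
\displaystyle\min_{u\in L^\infty(Q)}\ \frac12\|y-z\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^\infty(Q)}^2,\quad\text{s.t.}\\[2mm]
\Box y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad (y,\partial_ty)(0)=(y_0,y_1),
\end{cases}\tag{$P_\alpha$}
$$

with $(y_0,y_1)\in H_0^1(\Omega)\times L^2(\Omega)$, $z\in L^2(Q)$, and $\alpha>0$. It is the problem of Kröner and Kunisch [6] with control and observation on all of $\Omega$. We denote its solution by $(y_\alpha,u_\alpha)$ and call $c_\alpha=\|u_\alpha\|_{L^\infty(Q)}$ the effort.

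In [6] the parameter $\alpha$ is fixed, and the effort is an unknown of a semi-smooth Newton method. None of the desired states used there can be attained, because they violate the initial or the boundary condition. Hence $c_\alpha\to\infty$ for $\alpha\to0$. We ask how large the effort becomes, which features of $z$ determine it, and how it is spent.

For $z\in(BV(Q)\cap L^\infty(Q))+H^1(Q)$ we prove

$$
\alpha^{2/5}c_\alpha\to(\mathcal A/2)^{2/5},\qquad \alpha^{-1/5}\|y_\alpha-z\|_{L^2(Q)}^2\to4(\mathcal A/2)^{4/5},\tag{1.1}
$$

where

$$
\mathcal A=\kappa_0\int_\Omega|z(0+)-y_0|^{5/2}dx+\kappa_1\int_\Sigma|z|^{5/2}d\mathcal H^d+\frac{\kappa_1}{2^{3/2}}\int_{J_z}|z^+-z^-|^{5/2}\,\big|\nu_t^2-|\nu_x|^2\big|^{1/2}d\mathcal H^d.\tag{1.2}
$$

Here $J_z$ is the jump set of $z$ with unit normal $(\nu_t,\nu_x)$, and $\kappa_0\approx0.382$, $\kappa_1\approx0.133$ are explicit algebraic numbers. The measure in the last integral is the area element of the Minkowski metric. If $\mathcal A>0$, the optimal state has layers of width proportional to $c_\alpha^{-1/2}$, and across them the rescaled control converges to a control with infinitely many switches.

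A jump moving at the wave speed does not appear in (1.2). For a smooth, compactly supported jump of this kind we show that the effort is of order $\alpha^{-1/3}$. For $d=1$ we find the sharp law when the desired state is generated by a measure which has atoms, none of them at $t=0$. The order is then $(|\log\alpha|/\alpha)^{1/3}$, and only the atoms contribute to the constant.

Minimum effort problems for elliptic equations are treated by Clason, Ito, and Kunisch [2], and $L^\infty$-minimal boundary controls of the string by Gugat and Leugering [5]. Boundary layers in cheap control with quadratic Hilbert space costs go back to Lions [8]. For the wave equation, Löscher and Steinbach [10] and Langer, Löscher, Steinbach, and Yang [7] bound the tracking error by powers of $\alpha$ which depend on the regularity of $z$. These are upper bounds for Hilbert space costs. We are not aware of earlier exact asymptotics for $(P_\alpha)$.

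The layer profiles solve the classical problem of Fuller [4], see Zelikin and Borisov [12]. Zelikin and Manita [13] found chattering for a controlled Timoshenko beam. Matching one-dimensional profiles along the jump set of a $BV$ function is familiar from singular perturbation problems, see Conti and De Lellis [3]. Poliakovsky [11] showed that suitably scaled difference integrals of a bounded $BV$ function detect only its jumps, and we use a version of this fact in Lemma 4.3.

We will show that the leading coefficient of the tracking error, raised to the power $2/5$, is a seminorm. This reduces the upper bound to a class of model targets. A duality identity gives the lower bound, and its remainder terms give the convergence of states and controls. No regularity of the optimal control or of its switching set is needed.

The condition $d\le4$ enters only in the last step of the proof of Theorem 4.1, where unbounded $H^1$ functions are treated.

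Section 2 collects facts on $BV$ functions and Fuller's problem, Section 3 introduces the value function, Section 4 proves (1.1), Section 5 describes the control in the layers, Section 6 treats characteristic jumps, and Section 7 gives examples. Three auxiliary proofs are placed in the appendix.

## 2 Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1(Q)$, $L^\infty(Q)$. Points are denoted by $\zeta=(t,x)$, and $\nabla$ is the space-time gradient. We set
$$q(\nu)=\nu_t^2-|\nu_x|^2,\qquad \Gamma_0=\{0\}\times\Omega,\qquad\operatorname{sgn}0=0,$$
and write $q(\cdot,\cdot)$ for the associated bilinear form. Further, $\rho_\tau$ is a nonnegative radial mollifier supported in the ball of radius $\tau$, and $C$ is a generic constant.

The state equation has a unique solution of finite energy, see [9]. We write it as $y=\hat y+Su$, where $\hat y\in H^1(Q)$ is the uncontrolled state, and put
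$$g=z-\hat y.$$
If $v\in W^{2,\infty}(Q)$ satisfies $v=0$ on $\Sigma$ and $v=\partial_tv=0$ on $\Gamma_0$, then $v=S\Box v$.

For $g\in BV(Q)$ the jump set $J_g$ is covered, up to an $\mathcal H^d$-null set, by countably many $C^1$ hypersurfaces. The function has one-sided $L^1$ traces on such hypersurfaces and on $\partial Q$, see [1, Theorems 3.77, 3.78, 3.87]. Let
$$\Gamma=\Gamma_0\cup\Sigma\cup J_g.$$
On $\Gamma_0\cup\Sigma$ let $\nu$ be the inner normal and $a=g^+$ the trace of $g$. On $J_g$ let $\nu$ be a unit normal and $a=(g^+-g^-)/2$, where $g^+$ is the trace on the side to which $\nu$ points. We set $a=0$ elsewhere and define
$$w=|a\,q(\nu)|^{1/2}.$$

Fuller's problem consists in minimizing $\frac12\int_0^\infty\varphi^2ds$ subject to $|\varphi''|\le1$, for given $(\varphi,\varphi')(0)\ne0$. We use the following classical facts [4], [12, Chapter 2]. The solution obeys
$$\varphi''=-\operatorname{sgn}(\varphi+\vartheta\varphi'|\varphi'|),\qquad\vartheta=\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/2},$$
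and comes to rest at zero at a finite time $L$. The adjoint state, defined by $\psi''=-\varphi$ and $\psi=0$ on $[L,\infty)$, satisfies $\varphi''=\operatorname{sgn}\psi$ almost everywhere. In $[0,L)$ it vanishes exactly when $\varphi+\vartheta\varphi'|\varphi'|=0$. These zeros are simple and accumulate geometrically at $L$.

Let $(\varphi_0,\psi_0)$ belong to the initial value $(1,0)$, and $(\varphi_1,\psi_1)$ to $(1,-\vartheta^{-1/2})$. Then $\varphi_0'(0)=0$ and $\psi_1(0)=0$. The next lemma is proved in Appendix 8.1.

**Lemma 2.1** *With*
$$\kappa_0=\frac{\vartheta^2+2\vartheta+2/3}{5(\vartheta+1/2)^{3/2}},\qquad\kappa_1=\frac{\sqrt\vartheta}5,$$
*the integrals of $\varphi_i$, $\varphi_i^2$, and $|\psi_i|$ over $(0,\infty)$ equal $\frac52\kappa_i$, $2\kappa_i$, and $\frac12\kappa_i$, respectively.*

To treat all layers at once, we attach the following data to a hypersurface according to its location.

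| location | $I$ | $(\varphi,\psi)$ | $\kappa$ |
|---|---|---|---|
| in $\Gamma_0$ | $(0,\infty)$ | $(\varphi_0,\psi_0)$ | $\kappa_0$ |
| in $\Sigma$ | $(0,\infty)$ | $(\varphi_1,\psi_1)$ | $\kappa_1$ |
| in $Q$ | $\mathbb R$ | odd extensions of $(\varphi_1,\psi_1)$ | $2\kappa_1$ |

In each case $\psi$ and $\Theta=\operatorname{sgn}-\varphi$ belong to $W^{2,\infty}(I)$, with $\psi''=-\varphi$, $\Theta(0)=0$, and $|\Theta''|\le1$. Moreover,
$$\int_I\operatorname{sgn}(s)\,\varphi\,ds=\tfrac52\kappa,\qquad\int_I\varphi^2ds=2\kappa,\qquad\int_I|\psi|\,ds=\tfrac12\kappa.\tag{2.1}$$
We define
$$\mathcal A(g)=\int_\Gamma\kappa\,a^2w\,d\mathcal H^d.$$
For $g=z-\hat y$ this is the number (1.2). As a weighted $L^{5/2}$ norm of traces and jumps, $\mathcal A^{2/5}$ satisfies the triangle inequality.

## 3 The minimum effort problem and its value function

In this section we pass to the problem with prescribed effort. For $g\in L^2(Q)$ and $c\ge0$ let
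$$E(c,g)=\min\big\{\tfrac12\|Su-g\|^2\ \big|\ \|u\|_\infty\le c\big\}.$$
This function is convex and nonincreasing in $c$, and even in $g$. By weak* compactness and the injectivity of $S$, problem $(P_\alpha)$ has exactly one solution. Its effort minimizes $E(c,g)+\frac\alpha2c^2$, and $\frac12\|y_\alpha-z\|^2=E(c_\alpha,g)$.

**Lemma 3.1** *Let $\gamma_\alpha>0$, $b\ge0$, $k>0$, and suppose that $E(\lambda\gamma_\alpha,g)/(\alpha\gamma_\alpha^2)\to b\lambda^{-k}$ as $\alpha\to0$ for every $\lambda>0$. Then*
$$\frac{c_\alpha}{\gamma_\alpha}\to\lambda_*=(kb)^{1/(k+2)},\qquad\frac{E(c_\alpha,g)}{\alpha\gamma_\alpha^2}\to\frac{\lambda_*^2}k.$$

*Proof* The number $c_\alpha/\gamma_\alpha$ minimizes the convex function $E(\lambda\gamma_\alpha,g)/(\alpha\gamma_\alpha^2)+\lambda^2/2$. These functions converge pointwise, hence locally uniformly on $(0,\infty)$, to $b\lambda^{-k}+\lambda^2/2$. For $b>0$ the limit has the unique minimizer $\lambda_*$, so minimizers and minimal values converge. For $b=0$ the minimal values tend to zero, and so do both of their summands. □

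We introduce
$$N(g)=\limsup_{c\to\infty}\big(\sqrt c\,E(c,g)\big)^{2/5},\qquad N_0(g)=\sup_{c>0}\big(\sqrt c\,E(c,g)\big)^{2/5}.$$

**Lemma 3.2** *We have $N(g_1+g_2)\le N(g_1)+N(g_2)$. If $g=\sum_jg_j$ converges in $L^2(Q)$, then $N_0(g)\le\sum_jN_0(g_j)$.*

*Proof* Let $\theta_j>0$ with $\sum_j\theta_j=1$. Adding optimal controls gives
$$E\Big(c,\sum_jg_j\Big)^{1/2}\le\sum_jE(\theta_jc,g_j)^{1/2}.\tag{3.1}$$
Take $n_j>N_0(g_j)$ with finite sum $n$, and $\theta_j=n_j/n$. Then $c^{1/4}$ times the right hand side is at most $\sum_j\theta_j^{-1/4}n_j^{5/4}=n^{5/4}$. The same argument with two terms and large $c$ applies to $N$. □

We call $p\in W^{2,\infty}(Q)$ a test function if it vanishes on $\Sigma$ and near $t=T$, and we put
$$D_c(p)=(g,\Box p)-\tfrac12\|\Box p\|^2-c\|p\|_1.$$

**Lemma 3.3** *For every test function $p$ and $\|u\|_\infty\le c$,*
$$\tfrac12\|Su-g\|^2=D_c(p)+\tfrac12\|Su-g+\Box p\|^2+\int_Q(c|p|-up)\,d\zeta.\tag{3.2}$$
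*In particular, $E(c,g)\ge D_c(p)$.*

*Proof* The weak formulation and Green's formula give $(Su,\Box p)=(u,p)$. Now expand the square on the right hand side. □

## 4 The asymptotic effort

In this section we determine the limit of $\sqrt c\,E(c,g)$. We write $\varepsilon=c^{-1/2}$.

A *patch* consists of a bounded open set $U\subset\mathbb R^{d+1}$ and a function $\sigma\in C^1(\mathbb R^{d+1})$ with $\nabla\sigma\ne0$ on $\overline U\cap\{\sigma=0\}$. Its surface is $M=U\cap\{\sigma=0\}$. We admit two kinds.

- For an interior patch we require $\overline U\subset Q$, and set $\sigma_\varepsilon=\rho_\varepsilon*\sigma$.
- For a boundary patch we require $\sigma\in C^2$, $U\cap Q=U\cap\{\sigma>0\}$, and either $M\subset\Gamma_0$ or $M\subset\Sigma$. Here we set $\sigma_\varepsilon=\sigma$.

In both cases, uniformly on $\overline U$,
$$\sigma_\varepsilon-\sigma=o(\varepsilon),\qquad\nabla\sigma_\varepsilon-\nabla\sigma=o(1),\qquad\nabla^2\sigma_\varepsilon=o(1/\varepsilon).\tag{4.1}$$
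On $M$ we put $\ell=|\nabla\sigma|^{-1}$ and use the normal $\nu=\ell\nabla\sigma$. Multiplying $\sigma$ by a smooth positive function does not change $M$. In this way $\ell$ can be brought uniformly close to any positive continuous function on a compact subset of $M$.

A compact set $K\subset\Gamma$ is called *regular* if it lies in the surface of a patch with the same normal and $a|_K$ is continuous. By Section 2, the assumption on $\partial\Omega$, and Lusin's theorem, every measurable subset of $\Gamma$ is a countable disjoint union of regular sets and a null set. Finitely many disjoint regular sets can be given disjoint patches.

**Lemma 4.1** *Let $(U,\sigma)$ be a patch.*

*(i) If $A\in C_c^\infty(U)$, $f\in W^{2,\infty}(I)$, and $f'$ has bounded support, then in $L^\infty(Q)$*
$$\varepsilon^2\,\Box\big(Af(\sigma_\varepsilon/\varepsilon)\big)=A\,q(\nabla\sigma)f''(\sigma_\varepsilon/\varepsilon)+o(1).$$

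*(ii) If $A\in C_c(U)$, $F\in BV(Q)$, and $f$ is bounded and piecewise continuous with bounded support, then*
$$\frac1\varepsilon\int_QFAf(\sigma_\varepsilon/\varepsilon)\,d\zeta\to\int_MA\,\ell\int_IF^{\operatorname{sgn}s}f(s)\,ds\,d\mathcal H^d.$$

*Proof* The left hand side in (i) equals
$$A\,q(\nabla\sigma_\varepsilon)f''+\varepsilon\big(2q(\nabla A,\nabla\sigma_\varepsilon)+A\Box\sigma_\varepsilon\big)f'+\varepsilon^2f\,\Box A,\tag{4.2}$$
so (i) follows from (4.1).

For (ii) use a partition of unity and $C^1$ coordinates $(\zeta',\sigma)$ with $\zeta'\in M$, and substitute $\sigma=\varepsilon s$. The Jacobian divided by $\varepsilon$ tends to $\ell$, and $\sigma_\varepsilon/\varepsilon\to s$, both uniformly for bounded $s$. By the trace theorem $F(\zeta',\varepsilon s)\to F^{\operatorname{sgn}s}(\zeta')$ in $L^1_{\rm loc}$. Dominated convergence gives the claim. □

**Lemma 4.2** *Let $g\in BV(Q)\cap L^2(Q)$ and $\delta>0$, and let $K_1,\dots,K_m$ be disjoint regular sets on which $w>0$. There are disjoint patches $(U_k,\sigma_k)$ for these sets and $B_k\in C_c^\infty(U_k)$ such that*
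$$|\ell_k-w|+\big|B_k-a^2\operatorname{sgn}(a\,q(\nu))\big|\le\delta\quad\text{on }K_k,\tag{4.3}$$
*and such that $p_\varepsilon=-\varepsilon^2\sum_kB_k\,\psi(\sigma_{k,\varepsilon}/\varepsilon)$ is a test function with*
$$\lim_{\varepsilon\to0}\frac{D_c(p_\varepsilon)}\varepsilon\ge\sum_k\int_{K_k}\kappa\,a^2w\,d\mathcal H^d-\delta.$$
*Consequently, $\liminf_{c\to\infty}\sqrt c\,E(c,g)\ge\mathcal A(g)$.*

*Proof* Since the patches are disjoint, it suffices to consider one set $K$. The function $p_\varepsilon$ vanishes on $\Sigma$ because $\psi_1(0)=0$. Put $b=B\,q(\nabla\sigma)$. Lemma 4.1(i) gives
$$\Box p_\varepsilon=b\,\varphi(\sigma_\varepsilon/\varepsilon)+o(1).\tag{4.4}$$
The error is supported in $\operatorname{supp}B\cap\{|\sigma_\varepsilon|\le C\varepsilon\}$, and the integral of $1+|g|$ over this set is $O(\varepsilon)$. By Lemma 4.1(ii) and (2.1),
$$\frac{D_c(p_\varepsilon)}\varepsilon\to\int_M\kappa\,\ell\Big(\frac52ab-b^2-\frac12|B|\Big)d\mathcal H^d.$$

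On $M$ we have $b=B\,q(\nu)\ell^{-2}$. For $\ell=w$ and $B=a^2\operatorname{sgn}(a\,q(\nu))$ this gives $b=a$, and the integrand equals $\kappa a^2w$. Both choices are continuous on $K$, so we can choose $\sigma$ and $B$ to approximate them uniformly there. We then multiply $B$ by cutoff functions which equal one on $K$ and whose supports shrink to $K$. The integral over $M\setminus K$ tends to zero by dominated convergence.

The last assertion follows from Lemma 3.3 by exhausting $\{w>0\}$ with regular sets. □

For the upper bound we need an estimate without sharp constant. Its proof is given in Appendix 8.2.

**Lemma 4.3** *There is $C=C(Q)$ such that for all $g\in BV(Q)\cap L^\infty(Q)$*
$$N_0(g)^{5/2}\le C\|g\|_\infty^{3/2}\|g\|_{BV(Q)},\qquad N(g)^{5/2}\le C\|g\|_\infty^{1/2}\int_\Gamma a^2\,d\mathcal H^d.\tag{4.5}$$

We can now prove the main result.

**Theorem 4.1** *Let $\Omega$, $y_0$, $y_1$ be as in Section 1, and let $z\in(BV(Q)\cap L^\infty(Q))+H^1(Q)$. Then the number $\mathcal A$ in (1.2) is finite,*
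$$\lim_{c\to\infty}\sqrt c\,E(c,z-\hat y)=\mathcal A,$$
*and (1.1) holds for $\alpha\to0$.*

*Proof* The function $g=z-\hat y$ belongs to the same class as $z$. By Lemma 4.2 it remains to show
$$N(g)\le\mathcal A(g)^{2/5}<\infty.\tag{4.6}$$
Both $N$ and $\mathcal A^{2/5}$ are even and subadditive, and $\mathcal A^{2/5}\le N$. Therefore (4.6) passes from $g_j$ to $g$ whenever $N(g-g_j)\to0$.

*Step 1: model targets.* Let $g=\sum_kA_k\operatorname{sgn}\sigma_k$ on $Q$, with finitely many disjoint patches and $A_k\in C_c^\infty(U_k)$. Given $\delta>0$, normalize $\sigma_k$ so that
$$|A_kq(\nu)|^{1/2}<\ell_k\le|A_kq(\nu)|^{1/2}+\delta\quad\text{on }M_k\cap\operatorname{supp}A_k.$$
Put $v=\sum_kA_k\Theta(\sigma_{k,\varepsilon}/\varepsilon)$. Since $\Theta(0)=0$, and also $\Theta'(0)=0$ for patches at $\Gamma_0$, we have $v=S\Box v$.

Near $M_k$ the function $|A_kq(\nabla\sigma_k)|$ is bounded by a constant less than one. Lemma 4.1(i) thus gives $\|\Box v\|_\infty\le c$ for small $\varepsilon$. By (4.1), the signs of $\sigma_k$ and $\sigma_{k,\varepsilon}$ differ in $U_k$ only on a set of measure $o(\varepsilon)$. Hence Lemma 4.1(ii) yields
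$$\frac1{2\varepsilon}\|v-g\|^2\to\sum_k\int_{M_k}\kappa A_k^2\ell_k\,d\mathcal H^d\le\mathcal A(g)+C\delta.$$
This proves (4.6) for model targets.

*Step 2: bounded targets.* Let $g\in BV(Q)\cap L^\infty(Q)$, so that $\int_\Gamma a^2<\infty$. Choose finitely many disjoint regular sets $K_k$ which carry all but $\delta$ of this integral, and disjoint patches for them. Choose $A_k\in C_c^\infty(U_k)$ with
$$|A_k|\le\|g\|_\infty,\qquad\sum_k\|A_k-a1_{K_k}\|_{L^2(M_k)}^2\le\delta.$$
Let $g_\delta$ be the corresponding model target. Then $\|g-g_\delta\|_\infty\le2\|g\|_\infty$, and the integral in (4.5) for $g-g_\delta$ is at most $4\delta$. Thus $N(g-g_\delta)\to0$, and (4.6) holds for $g$.

*Step 3: the general case.* Let $g=g_b+f$ with $g_b\in BV(Q)\cap L^\infty(Q)$ and $f\in H^1(Q)$. Let $T_jf$ be the truncation of $f$ at the levels $\pm2^j$, and $f_j=T_{j+1}f-T_jf$. Then $\|f_j\|_\infty\le2^j$. Since $d+1\le5$, we have $f\in L^{10/3}(Q)$, and
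$$\|f_j\|_{W^{1,1}(Q)}\le C\|f\|_{H^1(Q)}\,\big|\{|f|>2^j\}\big|^{1/2}\le C\,2^{-5j/3}.$$
The first estimate in (4.5) gives $N_0(f_j)\le C2^{-j/15}$. By Lemma 3.2, $N(f-T_jf)\to0$. Step 2 applies to $g_b+T_jf$, so (4.6) holds for $g$.

Finally, (1.1) follows from Lemma 3.1 with $\gamma_\alpha=\alpha^{-2/5}$, $b=\mathcal A$, and $k=1/2$. □

*Remark 4.1* The absolutely continuous and Cantor parts of $Dz$, the initial velocity, and the values at $t=T$ do not enter the limit. If $\mathcal A>0$, the tracking term asymptotically accounts for four fifths of the optimal cost.

## 5 The optimal control in the layers

In this section we identify the optimal state and control near $\Gamma$. Let $\varepsilon=c_\alpha^{-1/2}$. Since the normal of a jump set may be very rough, we cross the layer in a fixed direction $h\in\mathbb R^{d+1}$. For $\zeta\in\Gamma$ with $h\cdot\nu(\zeta)\ne0$ and $s\in I$ put
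$$X_\alpha(\zeta,s)=\zeta+\varepsilon s\,w(\zeta)\frac h{h\cdot\nu(\zeta)}.$$
Functions on $Q$ are extended by zero, and $I_R=I\cap(-R,R)$. Recall that $L$ is the time at which the profile $\varphi$ comes to rest.

**Theorem 5.1** *In the setting of Theorem 4.1 let $\mathcal A>0$. Let $\Gamma'$ be a subset of $\Gamma_0$, $\Sigma$, or $J_z$ of finite $\mathcal H^d$-measure on which $w>0$ and $h\cdot\nu\ne0$. Then, for $\alpha\to0$ and every $R>0$,*
$$
\begin{aligned}
(y_\alpha-z)\circ X_\alpha&\to-a(\zeta)\varphi(s)&&\text{in measure on }\Gamma'\times I_R,\\
c_\alpha^{-1}u_\alpha\circ X_\alpha&\to-\operatorname{sgn}\big(a(\zeta)q(\nu(\zeta))\big)\,\varphi''(s)&&\text{in measure on }\Gamma'\times I_L.
\end{aligned}
$$

*Proof* By exhaustion we may assume that $\Gamma'=K_1$ is regular. Given $\delta>0$, add disjoint regular sets $K_2,\dots,K_m\subset\{w>0\}$ so that $\sum_k\int_{K_k}\kappa a^2w\ge\mathcal A-\delta$. Take $p_\varepsilon$ from Lemma 4.2. Theorem 4.1 gives $\varepsilon\to0$ and $\frac12\|y_\alpha-z\|^2=\varepsilon(\mathcal A+o(1))$. Hence (3.2) implies
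$$\limsup_{\alpha\to0}\frac1\varepsilon\int_Q\Big(\frac12|y_\alpha-z+\Box p_\varepsilon|^2+c_\alpha|p_\varepsilon|-u_\alpha p_\varepsilon\Big)d\zeta\le2\delta.\tag{5.1}$$

The integrand is nonnegative, so we may restrict the integral to $X_\alpha(K_1\times I_R)$. The map $(\zeta,\lambda)\mapsto\zeta+\lambda h$ is injective for $\zeta\in K_1$ and small $|\lambda|$, with Jacobian $|h\cdot\nu|$. In the variables $(\zeta,s)$ the volume element is therefore $\varepsilon w\,ds\,d\mathcal H^d$. Moreover, $\sigma_\varepsilon(X_\alpha)/\varepsilon\to sw/\ell$ uniformly.

Write $r_\alpha=(y_\alpha-z)\circ X_\alpha$ and $v_\alpha=c_\alpha^{-1}u_\alpha\circ X_\alpha$, and put $\varphi^\delta=b\,\varphi(sw/\ell)$ and $\psi^\delta=B\,\psi(sw/\ell)$. From (4.4) and (5.1),
$$\limsup_{\alpha\to0}\int_{K_1}\int_{I_R}\Big(\frac12|r_\alpha+\varphi^\delta|^2+|\psi^\delta|+v_\alpha\psi^\delta\Big)w\,ds\,d\mathcal H^d\le2\delta.$$
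Let $\varsigma=\operatorname{sgn}(a\,q(\nu))$. By (4.3), $\varphi^\delta\to a\varphi$ and $\psi^\delta\to a^2\varsigma\psi$ uniformly for $\delta\to0$. Thus $r_\alpha\to-a\varphi$ in $L^2(K_1\times I_R)$. Using $|v_\alpha|\le1$ we also obtain
$$\int_{K_1}\int_{I_R}a^2w\,|\psi|\,|v_\alpha+\varsigma\operatorname{sgn}\psi|\,ds\,d\mathcal H^d\to0.$$
On $I_L$ we have $\psi\ne0$ and $\operatorname{sgn}\psi=\varphi''$ almost everywhere, which completes the proof. □

**Corollary 5.1** *Under the assumptions of Theorem 5.1 let $n\in\mathbb N$. For all $\zeta\in\Gamma'$ outside a set whose measure tends to zero with $\alpha$, the function $s\mapsto u_\alpha(X_\alpha(\zeta,s))$ changes sign at least $n$ times in $(0,L)$.*

*Proof* The mean values of $v_\alpha$ over the first $n+1$ arcs of Fuller's control converge in $L^1(\Gamma')$ to the values $\pm1$ with alternating signs. □

## 6 Jumps along characteristics

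In this section we consider desired states with jumps for which $\mathcal A=0$. We begin with a single smooth characteristic surface.

**Proposition 6.1** *Let $(U,\sigma)$ be an interior patch with $\sigma\in C^\infty$ and $q(\nabla\sigma)=0$ in $U$. Let $z-\hat y=g=A\operatorname{sgn}\sigma$, where $A\in C_c^\infty(U)$ does not vanish identically on $M$. Then, for large $c$ and small $\alpha$,*
$$C^{-1}\le c\,E(c,g)\le C,\qquad C^{-1}\le\alpha^{1/3}c_\alpha\le C.$$

*Proof* Put $\mathcal TB=2q(\nabla\sigma,\nabla B)+B\Box\sigma$. As in (4.2),
$$\Box\big(Bf(\sigma/\tau)\big)=\tau^{-1}f'(\sigma/\tau)\,\mathcal TB+f(\sigma/\tau)\,\Box B.\tag{6.1}$$
The state $A\Theta(\sigma/\tau)$ with $\tau=C/c$ therefore gives the upper bound for $E$.

The vector field $(\partial_t\sigma,-\nabla_x\sigma)$ is tangent to $M$ and has a nonzero time component there. Its integral curves in $M$ thus leave $\operatorname{supp}A$. Along them $\mathcal TA=0$ would be a linear differential equation forcing $A=0$. Hence
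$$k=2\int_M(\mathcal TA)^2\ell\,d\mathcal H^d>0.$$
Passing to the limit in (6.1) gives $\Box g=\operatorname{sgn}\sigma\,\Box A+2\ell\,\mathcal TA\,\mathcal H^d|_M$. Let $p=\tau(\mathcal TA)f(\sigma/\tau)$ with $f\in C_c^\infty(\mathbb R)$ and $f(0)=1$. Then
$$(g,\Box p)=k\tau+O(\tau^2),\qquad\|\Box p\|^2\le C\tau,\qquad\|p\|_1\le C\tau^2.$$
For $\tau=\theta/c$ we get $D_c(\theta p)\ge\theta\tau(k-C\tau-C\theta)$. A small fixed $\theta$ yields the lower bound.

The optimal cost is at most $C\alpha^{1/3}$, as the choice $c=\alpha^{-1/3}$ shows. Applying this bound to each of its two terms gives the estimates for $c_\alpha$. □

For the rest of the section let $d=1$. Let $G=\frac121_{\{|x|<t\}}$ be the fundamental solution. For a finite signed measure $\mu$ on $[0,T)\times\Omega$, let $\tilde\mu$ be its extension by repeated odd reflection at the endpoints of $\Omega$. We put $S\mu=(G*\tilde\mu)|_Q$, which agrees with the earlier definition for bounded controls.

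In the coordinates $\xi=t+x$, $\eta=t-x$ we have
$$\Box=4\partial_\xi\partial_\eta,\qquad dt\,dx=\tfrac12\,d\xi\,d\eta,\qquad G=\tfrac12\,1_{\{\xi>0,\,\eta>0\}}.$$
The relevant profile now depends on the Lorentz invariant $\xi\eta$. We call a Lipschitz function $\phi$ on $[0,\infty)$ or $[0,R]$ *admissible* if $\phi(0)=1$ and $|(s\phi')'|\le1$ in the sense of distributions. Let
$$\Lambda=\inf\int_0^\infty\phi^2ds,\qquad\Lambda_R=\inf\int_0^R\phi^2ds,$$
with the infima taken over admissible functions. The next lemma is proved in Appendix 8.3.

**Lemma 6.1** *We have $1/3\le\Lambda<0.336$ and $\Lambda_R\to\Lambda$ for $R\to\infty$. In the definition of $\Lambda$ it suffices to use functions with bounded support.*

For admissible $\phi$ and $\gamma>0$, two differentiations give, in the sense of distributions,
$$\partial_\xi\partial_\eta\Big[\operatorname{sgn}(\xi\eta)\big(1-\phi(\gamma|\xi\eta|)\big)\Big]=-\gamma\,(s\phi')'\big|_{s=\gamma|\xi\eta|}.\tag{6.2}$$
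No singular terms arise, because the bracket vanishes on both axes and its $\eta$-derivative $-\gamma\xi\phi'$ vanishes at $\xi=0$. For the same reason, (6.2) remains true if the bracket and the right hand side are set to zero outside one quadrant.

**Lemma 6.2** *If $\mu=\sum_jm_j\delta_{\zeta_j}$ is a finite sum with distinct $\zeta_j\in Q$, then*
$$\lim_{c\to\infty}\frac c{\log c}E(c,S\mu)=\frac\Lambda{128}\sum_j|m_j|^3.$$

*Proof* Around the atoms choose disjoint squares $\{|\xi|,|\eta|<\delta\}$ with closures in $Q$, where the coordinates are centered at the respective atom. In the square of an atom of mass $m\ne0$,
$$S\mu=\frac m8\operatorname{sgn}(\xi\eta)+F_1(\xi)+F_2(\eta)\tag{6.3}$$
with bounded $F_1$, $F_2$.

*Lower bound.* Let $\|u\|_\infty\le c$ and $v=Su$. For $0<\xi,\eta<\delta$ put
$$Y(\xi,\eta)=v(\xi,\eta)-v(-\xi,\eta)-v(\xi,-\eta)+v(-\xi,-\eta)=\frac14\int_{-\xi}^\xi\int_{-\eta}^\eta u.$$
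Then $Y$ vanishes on the axes, $|Y_{\xi\eta}|\le c$, and $|Y_\eta|\le c\xi$. By (6.3), the same alternating sum for $S\mu$ equals $m/2$. By the Cauchy–Schwarz inequality, the square contributes to $\frac12\|v-S\mu\|^2$ at least
$$\frac1{16}\int_0^\delta\int_0^\delta\Big(Y-\frac m2\Big)^2d\xi\,d\eta.\tag{6.4}$$

We now average along hyperbolas. Fix $R>0$ and set $\xi_0=R|m|/(2c\delta)$ and $l=\log(\delta/\xi_0)=\log c+O(1)$. For $0\le s\le\xi_0\delta$ define
$$Z(\xi,s)=Y(\xi,s/\xi),\qquad\overline Y(s)=\frac1l\int_{\xi_0}^\delta Z(\xi,s)\frac{d\xi}\xi.$$
For smooth $u$ we have $|Z_s|\le c$ and $(sZ_s)_s=Y_{\xi\eta}-\xi\,\partial_\xi Z_s$. Integration with respect to $d\xi/\xi$ gives
$$\overline Y(0)=0,\qquad|\overline Y'|\le c,\qquad|(s\overline Y')'|\le c':=c\,(1+2/l).$$
By approximation these relations hold for all $u$ with $\|u\|_\infty\le c$. Hence $\phi(s)=1-\frac2m\overline Y\big(|m|s/(2c')\big)$ is admissible on $[0,R]$. Since $d\xi\,d\eta=ds\,d\xi/\xi$, Jensen's inequality bounds (6.4) from below by
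$$\frac l{16}\int_0^{\xi_0\delta}\Big(\overline Y-\frac m2\Big)^2ds\ge\frac{l\,|m|^3}{128\,c'}\Lambda_R.$$
We sum over the atoms, let $c\to\infty$, and then let $R\to\infty$.

*Upper bound.* Let $\phi$ be admissible with bounded support. In the square of an atom of mass $m$, located at $\zeta$, put
$$f=-\frac m8\operatorname{sgn}(\xi\eta)\,\phi\big(2c|\xi\eta|/|m|\big).$$
By (6.2) and (6.3), $m\delta_\zeta+\Box f$ is a function bounded by $c$. Let $0\le\chi\le1$ be a smooth cutoff, supported in the square and equal to one near $\zeta$. Then
$$m\delta_\zeta+\Box(\chi f)=\chi\,(m\delta_\zeta+\Box f)+4\big(\partial_\eta(\chi_\xi f)+\partial_\xi(\chi_\eta f)-\chi_{\xi\eta}f\big).$$

Let $F$ be the sum of the functions $\chi f$ over all atoms, and define
$$u=\rho_\tau*(\mu+\Box F),\qquad\tau=\sqrt{\log c}\,/c.$$
The functions $f$ are bounded uniformly in $c$, and the squares are disjoint. Thus $\|u\|_\infty\le c+C/\tau=c\,(1+o(1))$. Since $\rho_\tau*F\in C_c^\infty(Q)$,
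$$Su-S\mu=\rho_\tau*F+\big(S(\rho_\tau*\mu)-S\mu\big).$$
The last difference is bounded and vanishes outside the $\tau$-neighborhood of finitely many lines. Its squared norm is therefore $O(\tau)=o(c^{-1}\log c)$. Finally, $\|\rho_\tau*F\|\le\|F\|$ and
$$\frac12\|\chi f\|^2\le\frac{m^2}{64}\int_0^{\delta^2}\phi\Big(\frac{2cs}{|m|}\Big)^2\log\frac{\delta^2}s\,ds=\frac{|m|^3}{128}\,\frac{\log c+O(1)}c\int_0^\infty\phi^2ds.$$
Lemma 6.1 completes the proof. □

The next estimate follows the pattern of Wiener's lemma on the atoms of a measure. We write $\|\mu\|_{\mathcal M}$ for the total variation.

**Lemma 6.3** *There is $C=C(Q)$ such that every finite signed measure $\mu$ on $[0,T)\times\Omega$ satisfies*
$$\limsup_{c\to\infty}\frac c{\log c}E(c,S\mu)\le C\,\|\mu\|_{\mathcal M}\sum_\zeta\mu(\{\zeta\})^2.$$

*Proof* Let $\mu\ne0$. Fix an admissible $\phi$ with bounded support, and put $f_\gamma=G\,\phi(\gamma|\xi\eta|)$ and $k_\gamma=\Box(G-f_\gamma)$. By the remark after (6.2), $|k_\gamma|\le2\gamma$. The function $k_\gamma$ is even in $x$ and supported in the forward cone. Hence the control $u=(k_\gamma*\tilde\mu)|_Q$ satisfies
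$$\|u\|_\infty\le C\gamma\|\mu\|_{\mathcal M},\qquad Su-S\mu=-f_\gamma*\tilde\mu\quad\text{in }Q.$$

Only $e_\gamma=f_\gamma1_{\{t<T\}}$ and a fixed finite number of reflected copies of $\mu$ influence the values in $Q$. Let $\mu'$ be the sum of these copies. Then
$$\|Su-S\mu\|^2\le\iint R_\gamma(\zeta-\zeta')\,d\mu'(\zeta)\,d\mu'(\zeta'),\qquad R_\gamma(h)=\int_{\mathbb R^2}e_\gamma(\zeta+h)e_\gamma(\zeta)\,d\zeta.$$
The function $e_\gamma$ is uniformly bounded and supported in $\{0\le\xi,\eta\le2T,\ \xi\eta\le C/\gamma\}$. Its squared norm is at most $C\gamma^{-1}\log\gamma$, and this also bounds $|R_\gamma|$.

Outside any fixed ball around the origin, the squared norm of $e_\gamma$ is only $O(1/\gamma)$. For fixed $h\ne0$, one of the points $\zeta$, $\zeta+h$ lies outside the open ball of radius $|h|/2$. So $R_\gamma(h)=O(\gamma^{-1}\sqrt{\log\gamma})$. By dominated convergence,
$$\limsup_{\gamma\to\infty}\frac\gamma{\log\gamma}\|Su-S\mu\|^2\le C\sum_\zeta\mu'(\{\zeta\})^2.$$
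The claim follows with $\gamma=c/(C\|\mu\|_{\mathcal M})$. □

**Theorem 6.1** *Let $d=1$ and $z=\hat y+S\mu$, where $\mu$ is a finite signed measure on $[0,T)\times\Omega$ without atoms at $t=0$. Put*
$$\mathcal B=\frac\Lambda{128}\sum_\zeta|\mu(\{\zeta\})|^3.$$
*Then*
$$\lim_{c\to\infty}\frac c{\log c}E(c,S\mu)=\mathcal B,\qquad\lim_{\alpha\to0}\frac{\alpha c_\alpha^3}{|\log\alpha|}=\frac{\mathcal B}3.$$
*If $\mathcal B>0$, then also $\|y_\alpha-z\|^2/(\alpha c_\alpha^2)\to2$.*

*Proof* Let $N^*(g)$ and $N_*(g)$ be the upper and lower limits of $\big(\frac c{\log c}E(c,g)\big)^{1/3}$. From (3.1) we obtain, as in Lemma 3.2,
$$N^*(g_1+g_2)\le N^*(g_1)+N^*(g_2),\qquad N_*(g_1+g_2)\le N_*(g_1)+N^*(g_2).$$
Enumerate the atoms of $\mu$, and let $\mu_n$ consist of the first $n$ of them. Lemma 6.3 gives $N^*(S\mu-S\mu_n)\to0$. With Lemma 6.2 it follows that $N_*(S\mu)=N^*(S\mu)=\mathcal B^{1/3}$.

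The remaining assertions follow from Lemma 3.1 with $\gamma_\alpha=(|\log\alpha|/\alpha)^{1/3}$, $b=\mathcal B/3$, and $k=1$. □

*Remark 6.1* For $d\ge2$ the only result on characteristic jumps beyond Theorem 4.1 that we prove is the order in Proposition 6.1. We do not determine a sharp constant in that case.

## 7 Examples

In this section we evaluate the formulas in three one-dimensional cases.

*Example 7.1* The data of [6, Example 7.4] are $\Omega=(0,1)$, $T=1$, $z=-1$, and $y_0=\sin(2\pi x)$. There is an initial layer and one layer at each endpoint, and
$$\mathcal A=\frac{64\sqrt2}{15\pi}\kappa_0+2\kappa_1\approx1.000,\qquad\lim_{\alpha\to0}\alpha^{2/5}c_\alpha\approx0.758.$$
For $\alpha=10^{-2}$ the leading term is $4.78$, while the value computed in [6] is $4.06$. The layers are not yet thin for this $\alpha$. By Corollary 5.1, the number of sign changes across each of the three layers tends to infinity for $\alpha\to0$.

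*Example 7.2* Let $\Omega=(-1,1)$ and $z=1_{\{x>vt\}}$ with $|v|T<1$. The moving front contributes
$$2^{-3/2}\kappa_1\,T\,|1-v^2|^{1/2}$$
to $\mathcal A$. For $|v|<1$ this is proportional to the proper time of the front. A front which moves more slowly than the waves thus contributes less than a front at rest.

*Example 7.3* Let $y_0=y_1=0$, and let $z$ be the indicator function of a rectangle with closure in $Q$. If its sides are parallel to the coordinate axes and its perimeter is $P$, then $\mathcal A=2^{-3/2}\kappa_1P$.

If its sides are characteristic, then $\Box z$ consists of four atoms of mass $\pm2$. Thus $\mathcal B=\Lambda/4$ and
$$c_\alpha\sim\Big(\frac{\Lambda\,|\log\alpha|}{12\,\alpha}\Big)^{1/3},$$
whatever the size of the rectangle.

## 8 Appendix

### 8.1 Proof of Lemma 2.1

We drop the index $i$. The function $\frac12\varphi^2+\psi'\varphi'-|\psi|$ has derivative zero and vanishes for large $s$, so
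$$\tfrac12\varphi^2+\psi'\varphi'=|\psi|.\tag{8.1}$$
Since $\psi(0)\varphi'(0)=0$, integration by parts gives $\int\psi'\varphi'=-\int|\psi|$. Integrating (8.1) we find $\int\varphi^2=4\int|\psi|$. Moreover,
$$\int\varphi=\psi'(0),\qquad\int\varphi^2=-\int\psi''\varphi=\psi'(0)-\int|\psi|.$$
The three formulas therefore hold with $\kappa_i=\frac25\psi_i'(0)$.

For $i=1$, (8.1) at $s=0$ gives $\psi_1'(0)=\sqrt\vartheta/2$. For $i=0$ we have $\varphi_0=1-s^2/2$ up to the first switch $s_0=(\vartheta+1/2)^{-1/2}$. There (8.1) gives $\psi_0'(s_0)=\vartheta^2s_0^3/2$. Thus
$$\psi_0'(0)=\psi_0'(s_0)+s_0-\tfrac16s_0^3=s_0^3\big(\tfrac12\vartheta^2+\vartheta+\tfrac13\big).\qquad\square$$

### 8.2 Proof of Lemma 4.3

Let $g\ne0$. Extend it by even reflection at $t=T$ to $Q'=(0,2T)\times\Omega$, and by zero outside $Q'$. The extension $\bar g$ has total variation at most $C\|g\|_{BV(Q)}$, and
$$\int_{J_{\bar g}}|\bar g^+-\bar g^-|^2d\mathcal H^d\le8\int_\Gamma a^2\,d\mathcal H^d.$$
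Put $\omega(h)=\|\bar g(\cdot+h)-\bar g\|_{L^2(\mathbb R^{d+1})}^2$. We claim that
$$\omega(h)\le C|h|\,\|g\|_\infty\|g\|_{BV(Q)},\qquad\limsup_{\tau\to0}\frac{\omega(\tau h)}\tau\le8|h|\int_\Gamma a^2\,d\mathcal H^d,\tag{8.2}$$
compare [11]. For $f\in BV(\mathbb R)$,
$$\frac1\tau\int_{\mathbb R}|f(s+\tau)-f(s)|^2ds=\iint\Big(1-\frac{|s-s'|}\tau\Big)_+dDf(s)\,dDf(s').$$
This expression is at most $2\|f\|_{L^\infty}|Df|(\mathbb R)$ and converges to the sum of the squared jumps of $f$. On almost every line parallel to $h$, the jumps of the restriction of $\bar g$ are given by $J_{\bar g}$ and the traces $\bar g^\pm$, see [1, Theorem 3.108]. Integration over these lines gives (8.2).

Let $Q'_\tau$ be the set of points of $Q'$ at distance more than $2\tau$ from $\partial Q'$, and put
$$v=\rho_\tau*(\bar g1_{Q'_\tau})\in C_c^\infty(Q').$$
Then $v=S\Box v$ on $Q$ and $\|\Box v\|_\infty\le C_0\|g\|_\infty\tau^{-2}$. We choose $\tau=(C_0\|g\|_\infty/c)^{1/2}$.

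Since $Q'$ is a Lipschitz domain, there are $\tau_0>0$ and vectors $h_1,\dots,h_n$ with the following property. For $\tau<\tau_0$, every point of $Q'\setminus Q'_\tau$ is moved out of $Q'$ by one of the shifts $\tau h_i$. Therefore
$$\|v-g\|^2\le2\int\rho_1(h)\,\omega(\tau h)\,dh+2\sum_i\omega(\tau h_i).$$
With (8.2) and dominated convergence this proves the second estimate in (4.5). It also proves the first for those $c$ with $\tau<\tau_0$. If $\tau\ge\tau_0$, then $\sqrt c\le C\|g\|_\infty^{1/2}$, and the zero control gives $E(c,g)\le\|g\|_\infty\|g\|_1$. □

### 8.3 Proof of Lemma 6.1

If $\phi$ is admissible, then $s\phi'$ is 1-Lipschitz and vanishes at zero. Hence $|\phi'|\le1$ and $|\phi''|\le2/s$. In particular $\phi\ge1-s$, so $\Lambda\ge1/3$.

With $b=1/\log2$, the function
$$\phi(s)=\begin{cases}1-s,&0\le s\le b/2,\\ s-b-b\log(s/b),&b/2\le s\le b,\\0,&s\ge b\end{cases}$$
is admissible. Elementary integration gives $\int\phi^2\approx0.3356<0.336$.

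Clearly $\Lambda_R$ is nondecreasing and at most $\Lambda$. By the Arzelà–Ascoli theorem, almost minimizers for $\Lambda_R$ have a subsequence which converges locally uniformly, for $R\to\infty$, to an admissible function on $[0,\infty)$. Fatou's lemma gives $\Lambda_R\to\Lambda$.

Finally, let $\phi\in L^2(0,\infty)$ be admissible. Then $\phi(s)\to0$ and $\phi'(s)=\phi(s+1)-\phi(s)+O(1/s)\to0$ for $s\to\infty$. Let $0\le\chi\le1$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $\phi_R=\chi(\cdot/R)\phi$ we have
$$(s\phi_R')'=\chi\,(s\phi')'+\frac{2s}R\chi'\phi'+\frac\phi R\Big(\chi'+\frac sR\chi''\Big).$$
Thus $|(s\phi_R')'|\le1+\delta_R$ with $\delta_R\to0$. The functions $\phi_R(\cdot/(1+\delta_R))$ are admissible and have bounded support, and their $L^2$ norms converge to that of $\phi$. □
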